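# Likelihood-free approximate computing with optimal frequentist coverage error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate confidence distribution computing builds confidence regions from simulations whose parameter values come from a data-dependent proposal. Unless a pivot is known, its coverage has been justified only in the limit, for asymptotically normal summary statistics and for proposals more diffuse than the sampling error. We change the acceptance step so that the simulations themselves supply an approximate pivot. This gives a finite-sample bound on the coverage error for any summary statistic and any data-dependent proposal, with no Monte Carlo variance term. If the law of the summary has smoothness $\beta$ in a $p$-dimensional parameter, $N$ simulations give a coverage error of order $N^{-\beta/p}$. We prove that no method with nontrivial power does better. When the summary is asymptotically normal, the regions retain the efficiency of the regression-adjusted method. In smooth latent-variable models, an error below any given power of the sample size is attainable without an Edgeworth expansion.

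**Keywords:** Approximate Bayesian computing; Confidence distribution; Coverage error; Higher-order kernel; Minimax rate; Monte Carlo test.

## 1. Introduction

### 1.1 Background to approximate confidence distribution computing

Many models can be simulated although their likelihood cannot be evaluated. Let $x_{\rm obs}$ be a sample of size $n$ from such a model, with true parameter $\theta_0\in\mathcal P\subset\mathbb R^p$. Let $s_{\rm obs}=S_n(x_{\rm obs})\in\mathbb R^d$ be a summary, which need not be sufficient. Thornton, Li & Xie (2017) proposed to run approximate Bayesian computing with a data-dependent density $r_n$ in place of the prior, and to judge the output by its frequentist coverage.

**Algorithm 1** (Accept-reject approximate confidence distribution computing).

1. Draw $\theta_1,\ldots,\theta_N$ independently from $r_n$.
2. Generate one data set at each $\theta_i$ and compute its summary $s_i$.
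3. Keep $\theta_i$ with a probability given by a kernel in $(s_i-s_{\rm obs})/\varepsilon$.

They gave two kinds of guarantee. Their Theorem 1 applies in finite samples, provided that an approximate pivot is known and $r_n$ satisfies an integral equation. Their Theorems 2 and 3 need no pivot. They assume instead that $S_n$ is asymptotically normal at a rate $a_n$, and that $r_n$ is smooth and concentrates at a slower rate $\tau_n=o(a_n)$. The tolerance must be $o(a_n^{-1})$, or $o(a_n^{-3/5})$ after regression adjustment. The regions are then efficient given the summary, and their coverage error tends to zero as $n$ and the number of accepted draws increase. No rate is given.

The accuracy of Algorithm 1 is limited however many simulations are made.

*Example 1.* Let $S_n\sim N(\theta,1/n)$, and let $r_n$ be the $N(\theta_0+\tau_n^{-1},\tau_n^{-2})$ density. For every $\varepsilon$, the regression-adjusted output with $N=\infty$ is the posterior for the prior $r_n$. Its median exceeds $\theta_0$ with probability $\Phi(\tau_n n^{-1/2})$. The coverage error is therefore at least of order $\min(1,\tau_n n^{-1/2})$. It does not vanish when the proposal is as precise as the data.

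### 1.2 Signed approximate confidence distribution computing

We keep the simulations of Algorithm 1 and change its last step. The new step has four inputs.

- A real-valued discrepancy $W(\theta,s)$, large values of which speak against $\theta$.
- A kernel $K$ on $\mathbb R^p$ with $\int K=1$ and $L=\int|K|<\infty$. The kernel may take negative values. Write $K_h(v)=h^{-p}K(v/h)$.
- A number $m\in[1,N]$, which will be the mean number of accepted draws.
- For each candidate value $\theta$, a bandwidth $h=h(\theta)\in(0,\infty]$.

Of these, only the bandwidth may depend on the data. The value $h=\infty$ discards $\theta$, and a finite value must satisfy
$$
m|K_h(\vartheta-\theta)|\le NL\,r_n(\vartheta)\quad\text{for almost every }\vartheta. \tag{1}
$$

For an integer $M\ge0$, let $G_M$ be the distribution function of the mixture
$$
\int_0^1{\rm Bin}\{M,\lambda(u)\}\,du,\qquad \lambda(u)=\frac12+\frac{u-1/2}{L}.
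$$
Let $U_0,\ldots,U_N$, $U_1',\ldots,U_N'$ and $V$ be independent uniform variables on $(0,1)$.

**Algorithm 2** (Signed approximate confidence distribution computing). Carry out steps 1 and 2 of Algorithm 1 once. Put $\hat H(\theta)=0$ if $h(\theta)=\infty$. For any other $\theta$, continue as follows.

3. Accept draw $i$ if $U_i'<m|K_h(\theta_i-\theta)|/\{NLr_n(\theta_i)\}$. Let $M$ be the number accepted.
4. Call draw $i$ *high* if $W(\theta,s_i)>W(\theta,s_{\rm obs})$, or if the two are equal and $U_i>U_0$. Otherwise call it *low*. Let $R$ count the accepted draws that are high with $K_h(\theta_i-\theta)>0$, or low with $K_h(\theta_i-\theta)<0$.
5. Put $\hat H(\theta)=(1-V)G_M(R-1)+VG_M(R)$.

The same $N$ simulations serve every $\theta$. The function $\hat H$ is a confidence curve, and it gives the nested regions
$$
\Gamma_{1-\alpha}=\{\theta\in\mathcal P:\hat H(\theta)>\alpha\},\qquad 0<\alpha<1.
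$$

Theorem 1 bounds the coverage error of these regions in finite samples. It needs no pivot, no limit law, and no smoothness or rate condition on $r_n$. Theorems 2 and 3 show that the error is of order $N^{-\beta/p}$ for models of smoothness $\beta$, and that this order is optimal. Theorem 4 shows that a discrepancy learned by regression gives the same limiting regions as Theorems 2 and 3 of Thornton et al. (2017).

### 1.3 Related work

The large-sample theory of Algorithm 1 builds on Li & Fearnhead (2018a,b); see also Frazier et al. (2018). The later account by Thornton et al. (2022) keeps the restrictions described above. Lawless et al. (2023) allow non-normal summaries, but study posterior concentration and shape rather than coverage.

The Monte Carlo test of Dwass (1957) and Barnard (1963) is exact, but it needs simulations at the very value being tested. The finite-sample methods of Xie & Wang (2022), Awan & Wang (2025) and Cella & Hector (2026) likewise rest on simulation at the candidate value. Finitely many runs of a black-box simulator cannot supply this for a continuum of values. Dalmasso et al. (2024), Cabezas et al. (2024) and Tang & Allen (2026) therefore pool simulations across parameter values to calibrate critical values, and Zhao (2026) studies honest critical values.

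Estimating a critical value of smoothness $\beta$ is a regression problem, whose usual rate $N^{-\beta/(2\beta+p)}$ is slower than $N^{-1/2}$ (Stone, 1980). We show that coverage can attain the much faster rate of noiseless interpolation. That coverage can be insensitive to Monte Carlo noise was observed for the bootstrap by Hall (1986); see also Paul & Kuchibhotla (2026). Higher-order bootstrap accuracy, as in Beran (1987), relies on asymptotic expansions that we do not assume.

Several of our ingredients are standard. Higher-order kernels and two-point lower bounds are described by Tsybakov (2009). Sampling from $|K|$ and retaining the sign is a familiar Monte Carlo device, and the reversal in step 4 resembles randomized response (Warner, 1965). To our knowledge, the use of this reversal to obtain a pivot from a signed mixture is new, as is the resulting optimal rate.

### 1.4 Notation

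The law of $S_n$ at $\theta$ is $P_\theta$, and $r_n=0$ outside $\mathcal P$. Preliminary simulations used to build $r_n$ count as part of the data. We write ${\rm pr}$ for probability over the data, generated at $\theta_0$, and the algorithm together. We write ${\rm pr}^*$ for probability given the data and $U_0$. The coverage error is
$$
\mathcal E(\theta_0)=\sup_{0<\alpha<1}\big|{\rm pr}(\theta_0\in\Gamma_{1-\alpha})-(1-\alpha)\big|.
$$
Let $[u]=\min\{1,\max(0,u)\}$, and let $\omega_p$ be the volume of the unit ball. All inputs are measurable, and statements about suprema are in outer probability where necessary. Positive constants $c$ and $C$ may change from line to line.

## 2. Finite-sample frequentist guarantees for Algorithm 2

A draw simulated at $\vartheta$ is high for the candidate $\theta$ with probability
$$
q(\vartheta)=P_\vartheta\{W(\theta,S_n)>w\}+(1-U_0)P_\vartheta\{W(\theta,S_n)=w\},\qquad w=W(\theta,s_{\rm obs}).
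$$
The ideal $p$-value is $H(\theta)=q(\theta)$, and $H(\theta_0)$ is exactly uniform. We have no simulations at $\theta$ itself, so we work with the smoothed value
$$
\tilde H(\theta)=\int K_h(\vartheta-\theta)q(\vartheta)\,d\vartheta.
$$
Its error is controlled by the bias of the kernel,
$$
\Delta(\theta)=\sup_A\Big|\int K_h(\vartheta-\theta)P_\vartheta(A)\,d\vartheta-P_\theta(A)\Big|,
$$
where $A$ ranges over Borel sets. We set $\Delta(\theta)=\infty$ if $h(\theta)=\infty$.

A non-negative kernel generally leaves a bias of order at least $h^2$. A signed kernel can do much better, but it rules out the exchangeability argument behind the Monte Carlo test. The following lemma replaces that argument. All proofs are in the appendix.

**Lemma 1.** *If $h(\theta)<\infty$, then $|\tilde H(\theta)-H(\theta)|\le\Delta(\theta)$ and, under ${\rm pr}^*$,*
$$
M\sim{\rm Bin}(N,m/N),\qquad R\mid M\sim{\rm Bin}\big(M,\lambda\{\tilde H(\theta)\}\big).
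$$

The proposal has cancelled from these laws. Also, $\tilde H(\theta_0)$ is within $\Delta(\theta_0)$ of a uniform variable. Hence $R$ has nearly the known law $G_M$, however small $M$ is.

**Theorem 1.** *The following hold for every model, summary statistic, proposal, $n$ and $N$.*

*(i) For every $\delta\ge0$,*
$$
\mathcal E(\theta_0)\le\delta+E\min\big(1,\ m\{\Delta(\theta_0)-\delta\}_+\big). \tag{2}
$$
*With $\delta=0$, the right side also bounds the total variation distance between the law of $\hat H(\theta_0)$ and the uniform law.*

*(ii) For every $\theta$ and $t>0$,*
$$
{\rm pr}^*\big\{|\hat H(\theta)-H(\theta)|>\Delta(\theta)+t\big\}\le 8\exp\{-mt^2/(3L^2)\}.
$$

The bound (2) has no term of order $m^{-1/2}$ or $m^{-1}$. Accepting few draws costs power, as measured by part (ii), but does not harm coverage. The total variation statement is a finite-sample counterpart of the matching requirement in Condition 1 of Thornton et al. (2017).

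The theorem is proved one candidate at a time, so $K$ may vary with $\theta$ in a non-random way. This yields exact inference in some models with no known pivot.

**Corollary 1.** *Let $\mathcal P=[0,1]^p$, and suppose that each $P_\theta(A)$ is a polynomial of degree at most $k$ in each coordinate of $\theta$. Suppose that $r_n\ge1/2$ on $\mathcal P$ and $N\ge2m(k+1)^{2p}$. Then there are kernels with $L\le(k+1)^p$ for which $\Delta(\theta)=0$ everywhere. Consequently $\mathcal E(\theta_0)=0$ for every $\theta_0\in\mathcal P$.*

The corollary covers any summary of a process driven by $k$ coins with success probability $\theta$, such as percolation on a finite graph. Any proposal satisfies $r_n\ge1/2$ after equal mixing with the uniform density.

## 3. Accuracy and efficiency of Algorithm 2

### 3.1 Rate of the coverage error

Let $a_n$ be a known scale, typically $n^{1/2}$, and let $\beta>0$.

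**Condition 1.** The ball of radius $1/a_n$ about $\theta_0$ lies in $\mathcal P$. For each Borel set $A$ there is a polynomial $Q_A$ of degree less than $\beta$ such that
$$
|P_{\theta_0+t/a_n}(A)-Q_A(t)|\le C_0\|t\|^\beta,\qquad\|t\|\le1.
$$

This is smoothness in the parameter only, so the summary may be discrete or heavy-tailed. Section 4 verifies the condition for all summaries of a smooth model at once.

Let $\ell_0,\ell_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$, extended by zero. For $k\ge0$ take
$$
K(v)=p^{p/2}\prod_{l=1}^p\sum_{j=0}^k\ell_j(1/2)\,\ell_j(1/2+p^{1/2}v_l). \tag{3}
$$
This kernel is supported in the unit ball, integrates to one, and has vanishing moments of orders $1,\ldots,k$. Since $|\ell_j|\le(2j+1)^{1/2}$, it satisfies $\|K\|_\infty\le p^{p/2}(k+1)^{2p}$. The Cauchy–Schwarz inequality gives $L\le(k+1)^p$.

We measure the local density of simulations, and set the bandwidth, by
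$$
\Lambda(\theta)=Na_n^{-p}\operatorname*{ess\,inf}_{\|\vartheta-\theta\|\le1/a_n}r_n(\vartheta),\qquad
h(\theta)=\frac1{a_n}\Big\{\frac{m\|K\|_\infty}{\Lambda(\theta)}\Big\}^{1/p}. \tag{4}
$$
If $\Lambda(\theta)<m\|K\|_\infty$, we put $h(\theta)=\infty$ instead. A finite bandwidth is then at most $1/a_n$ and satisfies (1).

**Theorem 2.** *Assume Condition 1, and use (3) and (4) with $k+1\ge\beta$. For every proposal and every $W$,*
$$
\mathcal E(\theta_0)\le Cm^{1+\beta/p}\,E\min\{1,\Lambda(\theta_0)^{-\beta/p}\}.
$$
*In particular, let $0<\tau_n\le a_n$, let $\tilde\theta$ be an estimator with $E\{(\tau_n\|\tilde\theta-\theta_0\|)^{2\beta}\}\le C_0$, and take*
$$
r_n(\theta)\propto(1+\tau_n^2\|\theta-\tilde\theta\|^2)^{-(p+1)/2},\qquad\theta\in\mathcal P. \tag{5}
$$
*Then*
$$
\mathcal E(\theta_0)\le Cm^{1+\beta/p}(a_n/\tau_n)^\beta N^{-\beta/p}.
$$
*The constants depend only on $p$, $\beta$, $k$ and $C_0$.*

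With $\tau_n=a_n$ and fixed $m$, the error is $O(N^{-\beta/p})$ uniformly in $n$. The estimator $\tilde\theta$ may use all the data. The bandwidth does not involve $\beta$, so one algorithm attains the rate for every $\beta\le k+1$.

### 3.2 Comparison between Algorithm 2 and all other simulation methods

Take $\mathcal P=\mathbb R^p$ and $d=p$, and let the data consist of the summary alone. Let $\mathcal M$ be the class of families $(P_\theta)$ that satisfy Condition 1 at every point and have $E_\theta\{(a_n\|S_n-\theta\|)^{2\beta}\}\le C_0$ for every $\theta$.

A *method* sees $s_{\rm obs}$, calls the simulator at most $N$ times, and returns a set $\Gamma$. It may be randomized, and may choose each parameter value using the data and all earlier output. A call at $\vartheta$ returns a fresh draw from $P_\vartheta$.

We must exclude methods that ignore the data. Fix $\alpha\in(0,1)$ and a vector $e\ne0$. Call a method *$\gamma$-informative* if, in the model $P_\theta=N(\theta,a_n^{-2}I_p)$, each $\theta$ belongs to $\Gamma$ with probability at most $1-\alpha-\gamma$ when the true value is $\theta+e/a_n$. The exact chi-squared region achieves
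$$
\gamma^*={\rm pr}\{\chi^2_p(\|e\|^2)>\chi^2_{p,1-\alpha}\}-\alpha>0.
$$

**Theorem 3.** *Let $0<\gamma<\gamma^*$, and let $C_0$ exceed a constant depending on $p$, $\beta$ and $e$. There are positive constants $c$, $C$ and $N_0$, free of $a_n$, such that for $N\ge N_0$,*
$$
cN^{-\beta/p}\le\inf_\Gamma\ \sup_{\mathcal M}\ \sup_{\theta_0}\big|{\rm pr}(\theta_0\in\Gamma)-(1-\alpha)\big|\le CN^{-\beta/p}.
$$
*The infimum is over $\gamma$-informative methods, and Algorithm 2 with a fixed $m$ attains the upper bound.*

*If every call is drawn from a conditional density bounded by a fixed multiple of $\tau_n^p$, the worst-case error is also at least $c\min\{1,(a_n/\tau_n)^\beta N^{-\beta/p}\}$.*

Exact coverage is thus impossible over $\mathcal M$, in contrast with Corollary 1. The last assertion shows that the factor $(a_n/\tau_n)^\beta$ in Theorem 2 is unavoidable. The restriction $\tau_n=o(a_n)$, imposed on Algorithm 1 to guard against using the data twice, therefore prevents the optimal rate.

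### 3.3 Bernstein–von Mises type theorem for Algorithm 2

Coverage has required nothing of $W$. To obtain efficiency, we learn $W$ from a second batch of simulations.

**Algorithm 3** (Regression discrepancy).

1. Repeat steps 1 and 2 of Algorithm 1 independently, obtaining $(\theta_i',s_i')$ for $i\le N$.
2. For $\theta$ with $h(\theta)<\infty$, accept each draw satisfying $\|\theta_i'-\theta\|\le1/a_n$ with probability $ma_n^p/\{N\omega_pr_n(\theta_i')\}$. Use one new uniform variable per draw, shared by all $\theta$.
3. Regress the accepted $s_i'$ on $\theta_i'-\theta$. Denote the intercept, slope and residual covariance by $\hat\eta$, $\hat D$ and $a_n^{-2}\hat\Sigma$.
4. Put $W(\theta,s)=a_n^2\|\hat B(s-\hat\eta)\|^2$, where $\hat B=(\hat D^T\hat\Sigma^{-1}\hat D)^{-1/2}\hat D^T\hat\Sigma^{-1}$. Put $W(\theta,s)=0$ if this is undefined.

The probabilities in step 2 are at most one, by (4) and $\|K\|_\infty\ge1/\omega_p$. The discrepancy is a simulated version of the method-of-moments score statistic of Newey & West (1987).

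**Condition 2.** We have $a_n\to\infty$. On a neighbourhood $\mathcal P_0\subset\mathcal P$ of $\theta_0$ there is a continuously differentiable map $\eta$ whose derivative $D$ at $\theta_0$ has rank $p$. Under $P_\theta$, each absolute moment of $Z=a_n\{S_n-\eta(\theta)\}$ is bounded uniformly in $n$ and $\theta\in\mathcal P_0$. Along every sequence of parameter values tending to $\theta_0$, $Z$ converges in distribution to $N(0,\Sigma)$, with $\Sigma$ positive definite.

Put
$$
I_0=D^T\Sigma^{-1}D,\qquad\hat\theta=\theta_0+I_0^{-1}D^T\Sigma^{-1}\{s_{\rm obs}-\eta(\theta_0)\},
$$
so that $a_n(\hat\theta-\theta_0)\to N(0,I_0^{-1})$ in distribution. Let $\bar F$ be the survival function of $\chi^2_p$.

**Theorem 4.** *Run Algorithm 2 with (3) for a fixed $k$, with (4), and with the discrepancy of Algorithm 3.*

*(i) Theorems 1 and 2 remain valid.*

*(ii) Assume Condition 2. Suppose that $m\to\infty$ and $\log N=O(\log m)$, and that $\inf_{\|\theta-\theta_0\|\le T/a_n}\Lambda(\theta)/m\to\infty$ in probability for every $T>0$. Then, for some fixed neighbourhood $\mathcal P_1$ of $\theta_0$,*
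$$
\sup_{\theta\in\mathcal P_1}\Big|\hat H(\theta)-\bar F\{a_n^2(\theta-\hat\theta)^TI_0(\theta-\hat\theta)\}\Big|\to0 \tag{6}
$$
*in probability. If $\{\theta:h(\theta)<\infty\}\subset\mathcal P_1$ with probability tending to one, the supremum may be taken over $\mathcal P$.*

Within $\mathcal P_1$, the region $\Gamma_{1-\alpha}$ therefore lies between the ellipsoids of levels $1-\alpha\pm o_p(1)$ for $N(\hat\theta,a_n^{-2}I_0^{-1})$. These are the limiting regions of Thornton et al. (2017).

Their Conditions 6, 8 and 9 imply our Condition 2. Their conditions on $r_n$ give $\Lambda(\theta)\ge cN(\tau_n/a_n)^p$ for $\|\theta-\theta_0\|\le T/a_n$, with probability tending to one. Part (ii) thus applies under their assumptions when $m=N^{1/2}$ and $N^{1/2}(\tau_n/a_n)^p\to\infty$. It gives $\mathcal E(\theta_0)\to0$ even without Condition 1.

### 3.4 Guidelines for selecting $r_n$ and $m$

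The results favour a heavy-tailed proposal that is as concentrated as the data allow. By Theorem 1(ii), $m$ should be large relative to $L^2$. Letting $m$ grow slowly gives efficiency together with nearly the optimal coverage error.

**Corollary 2.** *Assume Conditions 1 and 2, with $C_0$ free of $n$. Use the algorithm of Theorem 4 with $k+1\ge\beta$, and the proposal (5) with $\tau_n=a_n$ and $\tilde\theta$ as in Theorem 2. Let $N\to\infty$, $N=O(a_n^{p+1})$ and $m=N^\epsilon$, where $0<\epsilon<1$. Then (6) holds over all of $\mathcal P$, and*
$$
\mathcal E(\theta_0)=O\big(N^{-\beta/p+\epsilon(1+\beta/p)}\big).
$$

Suppose that $a_n=n^{1/2}$ and that the assumptions hold for every $\beta$. Then $N$ may be an arbitrarily small positive power of $n$, and a large enough fixed $k$ makes the coverage error smaller than any prescribed power of $n^{-1}$.

## 4. Examples

### 4.1 Latent-variable models and the Ricker map

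Condition 1 can be checked on the complete data, including latent variables.

**Proposition 1.** *Let $\beta$ be a positive integer, and let $S_n$ be any measurable function of variables $y_1,\ldots,y_n$. Suppose that the following hold for $\theta$ in a neighbourhood of $\theta_0$ contained in $\mathcal P$.*

*(a) The conditional densities $f_i(y_i\mid y_1,\ldots,y_{i-1};\theta)$ are positive and $\beta$ times continuously differentiable in $\theta$.*

*(b) Their scores have conditional mean zero.*

*(c) The derivatives of $\log f_i$ of orders $1,\ldots,\beta$ have absolute moments of order $\max(2,\beta)$ under $\theta$, bounded uniformly in $i$ and $\theta$.*

*Then Condition 1 holds for all large $n$, with $a_n=n^{1/2}$ and a constant $C_0$ that depends on neither $n$ nor $S_n$.*

Consider the Ricker model studied by Wood (2010) and Thornton et al. (2017). Here $\theta=(\rho,\phi,\sigma)$ has positive coordinates, $z_0>0$ is fixed, and
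$$
z_i=\rho z_{i-1}\exp(-z_{i-1}+e_i),\qquad e_i\sim N(0,\sigma^2),\qquad x_i\mid z_i\sim{\rm Poisson}(\phi z_i).
$$
Take $y_i=(z_i,x_i)$. Up to terms free of $\theta$,
$$
\log f_i=-\log\sigma-e_i^2/(2\sigma^2)+x_i\log\phi-\phi z_i,\qquad e_i=\log\{z_i/(\rho z_{i-1})\}+z_{i-1}.
$$
The scores are those of normal and Poisson laws, and all derivatives are polynomials in $(e_i,x_i,z_i)$. Since $z_i\le\rho\exp(e_i-1)$, their moments are bounded uniformly in $i$ and locally uniformly in $\theta$.

Proposition 1 therefore applies for every $\beta$ and every summary of the counts. If $\theta_0$ is interior to a bounded $\mathcal P$ on which $r_n\ge c$, Theorem 2 gives
$$
\mathcal E(\theta_0)=O\{(n^{3/2}/N)^{\beta/3}\}
$$
for fixed $m$ and $k+1\ge\beta$. No limit theorem for the summaries is needed.

### 4.2 Complete data from an exponential family

When the model is analytic, the order of the kernel can grow with $n$, and very few simulations are required.

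**Proposition 2.** *Let $S_n$ be any function of $n$ independent draws from a density proportional to $\exp\{\kappa(\theta)^Tg(y)\}$ with respect to a fixed measure. Suppose that $\theta_0$ is interior to $\mathcal P$, that $\kappa$ is real-analytic near $\theta_0$, and that $\kappa(\theta_0)$ is interior to the natural parameter space. Suppose that an estimator $\tilde\theta$ satisfies*
$$
{\rm pr}\{n^{1/2}\|\tilde\theta-\theta_0\|>(\log n)^2\}=O(n^{-r})\quad\text{for every }r.
$$
*Then Algorithm 2 can be run with $N=O\{(\log n)^{10p+1}\}$ so that $\mathcal E(\theta_0)=O(n^{-r})$ for every $r$. Moreover, $\hat H(\theta)-H(\theta)\to0$ in probability at $\theta=\theta_0+n^{-1/2}t$, for each fixed $t$.*

We have not tried to optimize the exponent of $\log n$.

## 5. Discussion

The two obstacles to accurate coverage in Algorithm 1 are removed by separate devices. Dividing by $r_n$ in the acceptance step cancels the proposal, however it was built from the data. Reversing the comparison where the kernel is negative permits bias correction of any order while keeping a known reference law. By Theorem 3, the remaining error is of the order that any informative method must incur from not knowing the model between the simulated parameter values.

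The results have limits. They concern Algorithm 2, and Example 1 shows that the output of Algorithm 1 does not share them. Coverage is averaged over the simulations as well as the data, as for any Monte Carlo test. The curve $\hat H$ is random and need not be unimodal, and for small $m$ a region may contain distant fragments. We obtain the exact optimal order with fixed $m$, whereas full efficiency costs an arbitrarily small power of $N$.

The lower bound concerns the class $\mathcal M$, and extra structure can permit greater accuracy, as Corollary 1 shows. Finally, the higher-order guarantees are for the whole parameter vector. We have not obtained them for one coordinate in the presence of nuisance parameters.

## Appendix

### Proof of Lemma 1

Given the data and $U_0$, the function $q$ is a convex combination of two functions of the form $\vartheta\mapsto P_\vartheta(A)$. This gives the first claim.

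The draws are conditionally independent and identically distributed. By (1), each is accepted with probability
$$
\int r_n(\vartheta)\frac{m|K_h(\vartheta-\theta)|}{NLr_n(\vartheta)}\,d\vartheta=\frac mN.
$$
An accepted parameter value has density $|K_h(\cdot-\theta)|/L$. The negative part $K^-$ of $K$ has integral $(L-1)/2$. An accepted draw is therefore counted in $R$ with probability
$$
\frac1L\int\Big(K_h^+(\vartheta-\theta)q(\vartheta)+K_h^-(\vartheta-\theta)\{1-q(\vartheta)\}\Big)d\vartheta
=\frac{\tilde H(\theta)+(L-1)/2}{L}=\lambda\{\tilde H(\theta)\}.\qquad\square
$$

### Proof of Theorem 1

(i) For real $u$, let $\mu_u$ be the law of the output of step 5 when $M\sim{\rm Bin}(N,m/N)$ and $R\mid M\sim{\rm Bin}(M,[\lambda(u)])$. These laws have three properties.

- The mixture $\int_0^1\mu_u\,du$ is uniform. Under this mixture, $R$ has distribution function $G_M$ given $M$, and step 5 is its randomized probability integral transform.
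- The law $\mu_u$ increases stochastically with $u$, because the output is nondecreasing in $R$.
- For Borel $A$, $|\mu_u(A)-\mu_{u'}(A)|\le\min(1,m|u-u'|)$. To see this, couple the $M$ Bernoulli trials so that each pair disagrees with probability at most $|u-u'|/L$, and use $E(M)=m$ and $L\ge1$.

Omit the argument $\theta_0$. By Lemma 1, $\hat H$ has conditional law $\mu_{\tilde H}$ when $h<\infty$. Since $H$ is uniform, the first and third properties give the total variation bound. The event $h=\infty$ contributes at most its probability, which that bound includes.

Next put $\varphi(u)=\mu_u\{(-\infty,\alpha]\}$ and $\xi=\min\{1,m(\Delta-\delta)_+\}$. The function $\varphi$ is nonincreasing, takes values in $[0,1]$, and has $\int_0^1\varphi=\alpha$. The second and third properties give
$$
\varphi(H+\delta)-\xi\le{\rm pr}^*(\hat H\le\alpha)\le\varphi(H-\delta)+\xi.
$$
These inequalities also hold when $h=\infty$, since then $\xi=1$. Finally,
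$$
|E\varphi(H\pm\delta)-\alpha|=\Big|\int_{\pm\delta}^{1\pm\delta}\varphi-\int_0^1\varphi\Big|\le\delta,
$$
and (2) follows.

(ii) We may assume that $h(\theta)<\infty$ and $t\le1$. For $M\ge1$, put $\hat u=1/2+L(R/M-1/2)$. If $R\sim{\rm Bin}\{M,\lambda(u)\}$, then $\hat u$ has mean $u$. Hoeffding's inequality bounds the probability of a deviation of size $x$, in a given direction, by $\exp(-2Mx^2/L^2)$.

Now let $u$ be uniform. For any $y$, integrating this bound shows that both ${\rm pr}(\hat u\le y)$ and ${\rm pr}(\hat u<y)$ differ from $[y]$ by at most
$$
\int_0^\infty e^{-2Mx^2/L^2}dx\le LM^{-1/2}.
$$
When $y$ is the observed value of $\hat u$, these two probabilities are $G_M(R)$ and $G_M(R-1)$. Hence, deterministically,
$$
|\hat H-[\hat u]|\le LM^{-1/2}. \tag{7}
$$

It follows that
$$
{\rm pr}^*\big(|\hat H-[\tilde H]|>t\mid M\big)\le8e^{-xM},\qquad x=t^2/(2L^2).
$$
Indeed, when $xM\ge2$ this follows from (7), Lemma 1 and Hoeffding's inequality at deviation $t/2$. Otherwise the right side exceeds one. Since $x\le1/2$,
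$$
E(e^{-xM})\le\exp\{-m(1-e^{-x})\}\le e^{-2mx/3}.
$$
The inequality $|[\tilde H]-H|\le\Delta$ completes the proof. $\square$

### Proof of Corollary 1

At the candidate $\theta$, with coordinates $\theta^{(l)}$, take $h=1$ and
$$
K(v)=\prod_{l=1}^p\sum_{j=0}^k\ell_j(\theta^{(l)})\,\ell_j(\theta^{(l)}+v_l).
$$
By orthonormality, $\int K(v)Q(\theta+v)\,dv=Q(\theta)$ for every polynomial $Q$ of degree at most $k$ in each coordinate. Thus $\int K=1$ and $\Delta(\theta)=0$. Both $\|K\|_\infty$ and $\int K^2$ are at most $(k+1)^{2p}$, which gives (1) and the bound on $L$. Apply (2) with $\delta=0$. $\square$

### Proof of Theorem 2

Condition 1 forces $Q_A(0)=P_{\theta_0}(A)$, and $Q_A$ has degree at most $k$. If $h(\theta_0)<\infty$, the vanishing moments of $K$ give
$$
\Delta(\theta_0)\le C_0L(a_nh)^\beta=C_0L\{m\|K\|_\infty/\Lambda(\theta_0)\}^{\beta/p}. \tag{8}
$$
If $h(\theta_0)=\infty$, the ratio in braces exceeds one. In both cases
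$$
\min\{1,m\Delta(\theta_0)\}\le Cm^{1+\beta/p}\min\{1,\Lambda(\theta_0)^{-\beta/p}\}.
$$
Now (2) with $\delta=0$ proves the first bound.

Restricting a Cauchy density to $\mathcal P$ and renormalizing can only increase it there. Since $\tau_n\le a_n$, the proposal (5) satisfies
$$
\Lambda(\theta)\ge cN(\tau_n/a_n)^p(2+\tau_n\|\tilde\theta-\theta\|)^{-p-1} \tag{9}
$$
whenever the ball of radius $1/a_n$ about $\theta$ lies in $\mathcal P$. The second bound follows because $\beta(p+1)/p\le2\beta$. $\square$

### Proof of Theorem 3

Rescale parameters and summaries so that $a_n=1$, and let $P_\vartheta=N(\vartheta,I_p)$.

*Upper bound.* Use (3) and (4) with $k+1\ge\beta$, the discrepancy $W(\theta,s)=\|s-\theta\|$, and the proposal (5) with $\tilde\theta=s_{\rm obs}$ and $\tau_n=1$. For fixed $m$, Theorem 2 gives the required error uniformly over $\mathcal M$.

It remains to check that the method is informative. In the normal model with true value $\theta+e$, Theorem 1(ii) gives
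$$
{\rm pr}\{\hat H(\theta)>\alpha\}\le{\rm pr}\{H(\theta)>\alpha-2t\}+{\rm pr}\{\Delta(\theta)>t\}+8e^{-mt^2/(3L^2)}.
$$
The first term is free of $\theta$ and tends to $1-\alpha-\gamma^*$ as $t\to0$. For fixed $m$ and $t$, the second tends to zero as $N\to\infty$, uniformly in $\theta$, by (8) and (9). Choosing $t$, then $m$, then $N_0$, makes the sum at most $1-\alpha-\gamma$.

*Lower bound.* Let $\psi$ be a smooth function supported in the unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. For $\theta_0\in[0,1]^p$ and $0<b\le1$, define
$$
P'_\vartheta=P_\vartheta+b^\beta\psi\{(\vartheta-\theta_0)/b\}(P_{\vartheta+e}-P_\vartheta).
$$
Each $P'_\vartheta$ is a mixture of $P_\vartheta$ and $P_{\vartheta+e}$, so the moment requirement holds.

To check Condition 1, put $j=\lceil\beta\rceil-1$. Every derivative of $\vartheta\mapsto P_\vartheta(A)$ is bounded uniformly in $A$. The derivatives of $P'_\vartheta(A)-P_\vartheta(A)$ of orders $j$ and $j+1$ are therefore bounded by $Cb^{\beta-j}$ and $Cb^{\beta-j-1}$. Over a displacement $t$, those of order $j$ change by at most
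$$
C\min(b^{\beta-j},b^{\beta-j-1}\|t\|)\le C\|t\|^{\beta-j}.
$$
By Taylor's theorem, $P$ and $P'$ belong to $\mathcal M$ once $C_0$ exceeds a constant free of $b$ and $\theta_0$.

Fix a $\gamma$-informative method with worst-case error $\mathcal E^*$. Let $\nu(\theta_0)$ be its expected number of calls within distance $b$ of $\theta_0$, when the data have law $P'_{\theta_0}$ but the simulator is $P$.

The densities of $P'_{\theta_0}$, for all $\theta_0\in[0,1]^p$ and $b\le1$, are bounded by one integrable function. Given the data, the law of the calls does not involve $\theta_0$. Each call is within distance $b$ of a set of values $\theta_0$ of volume $\omega_pb^p$. Fubini's theorem therefore gives
$$
\int_{[0,1]^p}\nu(\theta_0)\,d\theta_0\le C_1Nb^p
$$
for a constant $C_1\ge1$. Take $b=\{\gamma/(2C_1N)\}^{1/p}$, and choose $\theta_0$ with $\nu(\theta_0)\le\gamma/2$.

Run the method with simulators $P$ and $P'$, using the same data from $P'_{\theta_0}$ and the same internal randomness. Couple the outputs maximally for as long as the runs agree. A call can cause the first disagreement only if it is within $b$ of $\theta_0$, and then it does so with probability at most $b^\beta$. The runs thus differ with probability at most $b^\beta\gamma/2$.

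Since $P'_{\theta_0}=(1-b^\beta)P_{\theta_0}+b^\beta P_{\theta_0+e}$, the coverage at $\theta_0$ in the model $P'$ is at most
$$
(1-b^\beta)(1-\alpha+\mathcal E^*)+b^\beta(1-\alpha-\gamma)+b^\beta\gamma/2.
$$
It is also at least $1-\alpha-\mathcal E^*$. Hence $\mathcal E^*\ge\gamma b^\beta/4=cN^{-\beta/p}$.

Under the density restriction in the last assertion, $\nu(\theta_0)\le CN(\tau_n/a_n)^pb^p$ for every $\theta_0$, where the ratio $\tau_n/a_n$ is unchanged by rescaling. Take the largest $b\le1$ that makes this bound at most $\gamma/2$, and repeat the argument. $\square$

### Proof of Theorem 4

(i) Condition on data for which $h(\theta_0)<\infty$. As in Lemma 1, Algorithm 3 accepts a ${\rm Bin}(N,m/N)$ number of independent pairs at $\theta_0$. In each pair, the parameter $\vartheta$ is uniform on the ball of radius $1/a_n$ about $\theta_0$, and the summary has law $P_\vartheta$. The conditional law of $W(\theta_0,\cdot)$ is thus free of the data.

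When $h(\theta_0)=\infty$, this function is not used, and we may define it by an independent draw from the same law. It is then independent of the data and the first batch. Apply Theorems 1 and 2 conditionally on it; their bounds do not involve $W$. Theorem 1(ii) holds at every $\theta$ by conditioning on the second batch.

(ii) Let $\mathcal P_1$ be a closed ball about $\theta_0$ in the interior of $\mathcal P_0$, whose radius is fixed in Step 4. Put $\mathcal F=\{\theta\in\mathcal P_1:h(\theta)<\infty\}$ and $Z_{\rm obs}=a_n\{s_{\rm obs}-\eta(\theta_0)\}$.

*Step 1: uniform control of counts.* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Consider $N$ independent, identically distributed points and a class of sets of Vapnik–Chervonenkis dimension $v$. Let $n_A$ be the number of points in $A$, and $\bar n_A$ its mean. With probability at least $1-2/N$, every set in the class satisfies
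$$
|n_A-\bar n_A|^2\le4\max(n_A,\bar n_A)\{v\log(2N+1)+\log(4N)\}.
$$
Since $m/\log N\to\infty$, this implies
$$
\sup_{A:\ \bar n_A\le m}|n_A-\bar n_A|\le C(m\log N)^{1/2}. \tag{10}
$$

Apply this to the points $(\theta_i,s_i,U_i,U_i'r_n(\theta_i))$, conditionally on the data, $U_0$ and the second batch. The kernel is polynomial on a cube, and $W$ is quadratic in $s$. The sets counted by $M$ and $R$ are therefore Boolean combinations of a bounded number of polynomial inequalities of bounded degree. Such sets form a class whose dimension depends only on $p$, $d$ and $k$ (van der Vaart & Wellner, 1996, Section 2.6).

By Lemma 1 and (10), $M/m\to1$ and $R/m-\lambda\{\tilde H(\theta)\}\to0$ in probability, uniformly on $\mathcal F$. With (7), this gives
$$
\sup_{\theta\in\mathcal F}\big|\hat H(\theta)-[\tilde H(\theta)]\big|=o_p(1). \tag{11}
$$

*Step 2: the regression.* For a second-batch draw accepted at $\theta\in\mathcal F$, put
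$$
t_i=a_n(\theta_i'-\theta),\qquad y_i=a_n\{s_i'-\eta(\theta)\},\qquad Z_i=a_n\{s_i'-\eta(\theta_i')\}.
$$
Then $\|t_i\|\le1$ and $\|y_i\|\le C+\|Z_i\|$. Since $N$ is bounded by a power of $m$, the moment bounds show that $\|Z_i\|\le m^{1/10}$ for all $i$ with $\theta_i'\in\mathcal P_0$, with probability tending to one.

Let $f$ be a monomial of degree at most two in $(t_i,y_i)$. On the event just described, $|f|\le m^{1/4}$ for all accepted draws once $m$ is large. The sum of $f^\pm$ over accepted draws is the integral, over $0<x<m^{1/4}$, of the number of accepted draws with $\pm f>x$. The bound (10) applies to these counts too. So the sum differs from $mE\min(f^\pm,m^{1/4})$ by at most
$$
Cm^{3/4}(\log N)^{1/2}=o(m),
$$
where the expectation is over one accepted draw. The truncation changes this expectation by at most $m^{-1/4}E(f^2)=o(1)$. Hence the sample moments of $(t_i,y_i)$ up to order two differ from their population values by $o_p(1)$, uniformly on $\mathcal F$.

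Along every sequence $\theta_n\to\theta_0$, Condition 2 shows that the population moments converge to those of $(t,Dt+Z)$. Here $t$ is uniform on the unit ball and is independent of $Z\sim N(0,\Sigma)$. The regression estimates are functions of the sample moments that are continuous at this limit. Thus, for every $\xi>0$, there is a $\delta>0$ such that, with probability tending to one,
$$
a_n\|\hat\eta-\eta(\theta)\|+\|\hat B-B\|\le\xi\quad\text{for all }\theta\in\mathcal F\text{ with }\|\theta-\theta_0\|\le\delta. \tag{12}
$$
Here $B=I_0^{-1/2}D^T\Sigma^{-1}$, which satisfies $B\Sigma B^T=I_p$ and $BD=I_0^{1/2}$.

*Step 3: candidates near $\theta_0$.* Fix $T$ and consider $\|\theta-\theta_0\|\le T/a_n$. By the assumption on $\Lambda$, all these points lie in $\mathcal F$ with probability tending to one, and $a_nh(\theta)=o_p(1)$ uniformly. By (12), uniformly over these points,
$$
W(\theta,s_{\rm obs})=\|BZ_{\rm obs}-a_nI_0^{1/2}(\theta-\theta_0)\|^2+o_p(1)
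=a_n^2(\theta-\hat\theta)^TI_0(\theta-\hat\theta)+o_p(1).
$$

If $\vartheta_n\to\theta_0$, $B_n\to B$ and $b_n\to0$, then $\|B_n(Z+b_n)\|^2$ converges to $\chi_p^2$ under $P_{\vartheta_n}$. By Pólya's theorem, the distribution functions converge uniformly. For $\|\vartheta-\theta\|\le h(\theta)$, we have $a_n\{\eta(\vartheta)-\hat\eta\}=o_p(1)$ uniformly. Therefore
$$
q(\vartheta)=\bar F\{W(\theta,s_{\rm obs})\}+o_p(1)
$$
uniformly in $\theta$ and $\vartheta$. Integrating against $K_h$ and using (11) proves (6) on this ball.

*Step 4: the remaining candidates.* Since $\eta$ is differentiable and $BD$ is invertible, (12) lets us fix the radius of $\mathcal P_1$ so that, with probability tending to one,
$$
\|\hat B\{\eta(\theta)-\eta(\theta_0)\}\|\ge c\|\theta-\theta_0\|,\qquad\|\hat B\|\le C,\qquad a_n\|\hat\eta-\eta(\theta)\|\le1
$$
throughout $\mathcal F$. For $\theta\in\mathcal F$ with $\|\theta-\theta_0\|>T/a_n$, it follows that
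$$
W(\theta,s_{\rm obs})^{1/2}\ge cT-C(1+\|Z_{\rm obs}\|).
$$
Also, $\int W(\theta,s)P_\vartheta(ds)\le C$ whenever $\|\vartheta-\theta\|\le1/a_n$. Markov's inequality gives $|\tilde H(\theta)|\le CL/W(\theta,s_{\rm obs})$.

Now $Z_{\rm obs}=O_p(1)$, and $\hat H=0$ on $\mathcal P_1\setminus\mathcal F$. By (11), both terms in (6) are uniformly small for $\theta\in\mathcal P_1$ with $\|\theta-\theta_0\|>T/a_n$, with high probability, when $T$ and then $n$ are large. This proves (6).

Under the final hypothesis, $\hat H$ vanishes outside $\mathcal P_1$ with probability tending to one. The chi-squared term is uniformly $o_p(1)$ there. $\square$

### Proof of Corollary 2

The error bound follows from Theorems 2 and 4(i). The assumption on $\Lambda$ in Theorem 4(ii) follows from (9), because $a_n\|\tilde\theta-\theta_0\|=O_p(1)$ and $N/m\to\infty$.

With probability tending to one, $\mathcal P$ carries at least half the mass of the unrestricted Cauchy law. Then $\Lambda(\theta)\le CN(1+a_n\|\theta-\tilde\theta\|)^{-p-1}$. So $h(\theta)<\infty$ implies
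$$
\|\theta-\tilde\theta\|\le Ca_n^{-1}(N/m)^{1/(p+1)}\to0,
$$
and the last assertion of Theorem 4 applies. $\square$

### Proof of Proposition 1

Fix a unit vector $v$. Let $f_u$ be the joint density at $\theta_0+uv$, and put $D_j=\partial_u^j\log f_u$. Take norms in $L^{\max(2,\beta)}$ under $f_u$.

The variable $D_1$ is a sum of $n$ martingale differences with bounded norms. Burkholder's inequality bounds its norm by $Cn^{1/2}$. For $2\le j\le\beta$, the triangle inequality bounds the norm of $D_j$ by $Cn\le Cn^{j/2}$.

For $j\le\beta$, the ratio $(\partial_u^jf_u)/f_u$ is a fixed linear combination of products $D_{j_1}\cdots D_{j_l}$ with $j_1+\cdots+j_l=j$. Hölder's inequality gives $\int|\partial_u^jf_u|\le Cn^{j/2}$, uniformly in $v$ and small $u$.

Expand the joint density about $\theta_0$ to degree $\beta-1$, with integral remainder, and integrate over $\{S_n\in A\}$. At $\theta_0+n^{-1/2}t$, this gives a polynomial in $t$ and a remainder of at most $C\|t\|^\beta$. $\square$

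### Proof of Proposition 2

Let $\mathcal Z(\kappa)$ be the normalizing integral of the family. The function $P_\theta(A)$ extends holomorphically to a complex neighbourhood of $\theta_0$ that is free of $n$ and $A$. On that neighbourhood,
$$
|P_\theta(A)|\le\big\{\mathcal Z({\rm Re}\,\kappa)/|\mathcal Z(\kappa)|\big\}^n\le\exp(Cn\|{\rm Im}\,\kappa\|^2),\qquad\kappa=\kappa(\theta).
$$
The second inequality holds because $\mathcal Z(\kappa)/\mathcal Z({\rm Re}\,\kappa)$ is the characteristic function, at ${\rm Im}\,\kappa$, of a law with bounded covariance.

For real $\theta$ near $\theta_0$ and $\|v\|\le1$, the function $w\mapsto P_{\theta+n^{-1/2}wv}(A)$ is thus bounded by a constant on the complex disc $|w|\le2$, for all large $n$. By Cauchy's estimates, its Taylor polynomial of degree $k$ has error at most $C2^{-k}$ at $w=1$. With (3), (4) and $a_n=n^{1/2}$, we obtain
$$
\Delta(\theta)\le CL2^{-k}\quad\text{whenever }h(\theta)<\infty.
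$$

Take $k=\lceil(\log n)^2\rceil$ and $m=L^2\log n$. Let $r_n$ be uniform on the part of $\mathcal P$ within distance $2n^{-1/2}(\log n)^2$ of $\tilde\theta$, and choose it arbitrarily if that set is null. For each fixed $t$,
$$
\Lambda(\theta_0+n^{-1/2}t)\ge cN(\log n)^{-2p}
$$
outside an event whose probability is $O(n^{-r})$ for every $r$.

Since $m\|K\|_\infty=O\{(\log n)^{8p+1}\}$, some $N=O\{(\log n)^{10p+1}\}$ makes the bandwidth finite outside that event. Theorem 1(i) with $\delta=CL2^{-k}$ gives the coverage bound. Theorem 1(ii) gives the last assertion, since $m/L^2\to\infty$. $\square$
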